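# Optimal Shadow Estimation with Linearly Many Measurement Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case optimal shadow estimation in dimension $d$ is known to cost $\Theta(d^2)$ measurement bases when each outcome is converted into a fixed snapshot. We show that the cost is $\Theta(d)$ when the unbiased single-shot estimator is chosen separately for each observable. The measurement remains independent of the observable, and the 3-design constant 3 can be approached arbitrarily closely. We also determine the trade-off near informational completeness, including its leading constant. With $(1+\delta)d$ bases, the best worst-case squared shadow norm of normalized observables is $(1+o(1))/\delta$, as $d\to\infty$ and then $\delta\to0$. For qubits we give an explicit protocol with $d^{1+o(1)}$ bases. Finally, at accuracy $\varepsilon$ the minimal number of bases is $\Theta(\min\{d,\varepsilon^{-2}\})$, both for worst-case observables and for fidelities with typical pure states.

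*Introduction*—Classical shadows allow one to measure first and select observables afterwards [1]. For a state 3-design, the squared shadow norm of a traceless observable $O$ is at most $3\|O\|_2^2$, so normalized observables can be estimated from a dimension-independent number of copies. Each basis used by a protocol has to be compiled and calibrated, which makes the number of bases a resource in its own right.

Yang, Chen, and Zhu [2] proved that, with the canonical reconstruction, a bound of the form $C\|O\|_2^2$ costs $\Theta(d^2)$ bases. They also showed that $\Theta(d)$ bases are enough on average over observables. Yang and Zhu [3] extended the lower bound to every fixed unbiased reconstruction. For qubits they obtained the constant 4 with $2(d^2-1)$ bases, built from mutually unbiased bases (MUBs) and pair superpositions.

Both lower bounds assume that the estimator is linear in $O$. The estimation task does not require this, because $O$ is known when the data are processed. Optimized post-processing has been studied for given measurements [4–6], including its minimax form [7] and its connection with Fisher information [8]. Two earlier results are closest to ours. Aubrun and Lancien [9] approximated the distinguishability norm of the uniform measurement with $\mathcal O(d^2)$ outcomes. By duality, their theorem yields bounded unbiased estimators, but their measurement is not a mixture of bases and its redundancy is an unspecified constant. Yang, Xiao, and Zhu [10] obtained a uniform Fisher information bound from $\mathcal O(d)$ bases, for pure states and their tangent directions. This leaves the following question: *how many bases does worst-case shadow estimation need when the post-processing is optimal?*

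We show that $\Theta(d)$ bases is the answer, so optimal post-processing closes the gap between the worst and average cases. We then find the asymptotically exact price of using only slightly more than $d$ bases. Next, we give an explicit multiqubit protocol with almost linearly many bases. Finally, we determine the number of bases required at each accuracy, with a lower bound valid for arbitrary data processing.

| Protocol | Bases | Squared shadow norm bound |
|---|---|---|
| Phase 3-designs over $N$ MUBs [2] | $\mathcal O(Nd^2)$ | $(3N^2+N)/(N-1)^2$ |
| MUB pairs [3] | $2(d^2-1)$ | $4$ |
| Theorem 1 | $\mathcal O_\gamma(d)$ | $3+\gamma$ |
| Theorem 2 | $(1+\delta)d$ | $(1+o(1))/\delta$, sharp |
| Theorem 3 (explicit, $d=2^n$) | $d\,n^{\mathcal O(\log n)}$ | $1000$ |

*Preliminaries*—Throughout, $d\ge2$. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $X_0=X-\operatorname{tr}(X)\mathbb 1/d$. The traceless Hermitian operators form a real Hilbert space $\mathcal L_0$ with unit ball $\mathbb B$. Pure states are identified with their projectors. The letters $c,C$ denote positive universal constants that may change between occurrences, and a subscript indicates dependence on a parameter.

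A protocol is a rank-one positive operator-valued measure (POVM) $\mathcal E=\{E_i=dw_i\phi_i\}_{i=1}^K$, where $w_i>0$ and $\sum_iw_i=1$. It *uses $m$ bases* if it selects one of $m$ orthonormal bases according to a fixed distribution and measures in that basis. It is informationally complete (IC) if the $E_i$ span the Hermitian operators, which requires $m\ge d+1$.

An estimator assigns a real number $f_i$ to outcome $i$. It is unbiased for $O$ on all states exactly when $\sum_if_iE_i=O$. The *optimized squared shadow norm* is

$$
\|O\|_{\mathcal E,*}^2:=\min_{f:\ \sum_i f_iE_i=O}\ \max_\rho\ \sum_i\operatorname{tr}(\rho E_i)f_i^2, \tag{1}
$$

with value $\infty$ if no such $f$ exists. The squared shadow norm of Refs. [1,2] is obtained by inserting the canonical estimator instead of minimizing.

The minimizer in Eq. (1) does not depend on $\rho$. The usual median-of-means guarantee [1] therefore applies: $\mathcal O(\varepsilon^{-2}\log(M/\beta)\max_j\|O_j\|_{\mathcal E,*}^2)$ copies predict $M$ observables to accuracy $\varepsilon$, with failure probability $\beta$. Finding the minimizer is a semidefinite program of size polynomial in $d$ and $K$. Define

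$$
V(\mathcal E):=\sup_{O\in\mathbb B}\|O\|_{\mathcal E,*}^2,\qquad V(d,m):=\inf\{V(\mathcal E):\mathcal E\text{ uses at most }m\text{ bases}\}.
$$

All proofs are in the Supplemental Material (SM).

*Minimal protocols in the worst-case setting*—We begin with a lower bound that covers all unbiased estimators.

**Proposition 1.** *Suppose $\mathcal E$ is a rank-one IC-POVM with $K$ outcomes, and let $\kappa=(d^2-1)/K$. Then*

$$
V(\mathcal E)\ge\frac{d+1}{d}\Big(\sqrt{1-\kappa}+\sqrt{\kappa/d}\Big)^{-2}. \tag{2}
$$

*In particular, for $m\ge d+1$,*

$$
V(d,m)\ge\frac{m}{(1+\sqrt{m-d})^2}\ge\frac{m}{4(m-d)}. \tag{3}
$$

A constant shadow norm thus requires a surplus of order $d$ over the $d+1$ bases needed for completeness. A surplus of this order is also enough.

**Theorem 1.** *For every $\gamma>0$ there is an integer $L$ such that*

$$
V(d,Ld)\le3+\gamma\quad\text{for all }d\ge2 .
$$

*The estimators can be chosen to satisfy $|f_i|\le C_\gamma\|O\|_2$. Hence the minimal number of bases for worst-case optimal shadow estimation is $\Theta(d)$.*

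Haar-random bases achieve this bound. The estimators are Kashin representations [11] with an additional constraint on the second moment. We obtain them by clipping the canonical estimator and correcting the residual, an idea due to Lyubarskii and Vershynin [12].

The next theorem shows that Eq. (3) is sharp. Let $q$ be the largest prime power not exceeding $d$. Then $q=d$ for qubit systems, and $d-q\le d^{0.525}$ for all large $d$ [13].

**Theorem 2.** *(i) There is a universal constant $C$ such that, whenever $m\ge d+1+C(d-q)$,*

$$
\frac{m}{4(m-d)}\le V(d,m)\le\frac{Cm}{m-d}.
$$

*In prime-power dimensions this covers every $m\ge d+1$.*

*(ii) Along any sequence with $(m-d)/d\to0$ and $(m-d)/(d-q+1)\to\infty$,*

$$
V(d,m)=(1+o(1))\,\frac{d}{m-d}.
$$

The construction starts from the $q+1$ MUBs of a subspace $\mathbb C^q\subseteq\mathbb C^d$ [14], each completed to a basis of $\mathbb C^d$. We add $k$ Haar-random bases, drawn once and then fixed. The protocol $\mathcal E_{k,\eta}$ measures a uniformly chosen added basis with probability $\eta$, and a uniformly chosen MUB otherwise.

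**Proposition 2.** *For every $\gamma>0$ there are $\eta\in(0,1)$ and $L$ with the following property. If $L(d-q+1)\le k\le d/L$, then*

$$
V(\mathcal E_{k,\eta})\le(1+\gamma)\,d/k
$$

*with probability at least $1-e^{-c_\gamma kd}$ over the added bases.*

The observables that MUBs estimate poorly have many of their large coefficients on few outcomes. These concentrated parts form a set of small metric entropy, which a few random bases can handle simultaneously. This parallels the low-$M^*$ estimate of convex geometry [15], although we do not use that theorem.

For any $\gamma>0$, any sufficiently small $\delta>0$, and all sufficiently large $d$, Propositions 1 and 2 give

$$
\frac1\delta\le V\big(d,\lfloor(1+\delta)d\rfloor\big)\le\frac{1+\gamma}{\delta}.
$$

*Explicit protocols for multiqubit systems*—The preceding protocols contain Haar-random bases. At a subpolynomial cost in the number of settings, all bases can be made explicit and efficiently implementable.

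**Theorem 3.** *For $d=2^n$ with $n$ sufficiently large, there is an explicit protocol $\mathcal E$ with $V(\mathcal E)\le1000$ that uses $d\,n^{\mathcal O(\log n)}=d^{1+o(1)}$ bases. Each basis is measured by a circuit of size $\mathcal O(n\operatorname{polylog}n)$.*

The construction is given in the End Matter. As in Ref. [3], it measures pair superpositions in several reference bases. We replace the $d+1$ reference bases used there by $n^{\mathcal O(\log n)}$ bases derived from the uncertainty relations of Fawzi, Hayden, and Sen [16]. The constant has not been optimized.

*Fidelity estimation and finite accuracy*—At a prescribed accuracy a small bias is harmless, so completeness is no longer needed. The remaining obstruction already appears for typical fidelities.

**Proposition 3.** *Fix $m$ bases, with $1\le m\le(d+1)/4$. For a set of pure states $\psi$ of Haar measure at least $1/2$, there are states $\rho,\sigma$ that have identical outcome distributions in all $m$ bases and satisfy*

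$$
\operatorname{tr}(\rho\psi)-\operatorname{tr}(\sigma\psi)\ge\frac{2}{7\sqrt m}.
$$

**Proposition 4.** *For all $d$ and $m$, there is a protocol using $m$ bases in which every $O\in\mathbb B$ has an estimator with*

$$
\max_i|f_i|\le12,\qquad\Big\|\sum_if_iE_i-O\Big\|\le\frac C{\sqrt m}.
$$

The rate $m^{-1/2}$ agrees with the Gelfand widths of Schatten classes for $md$ unrestricted linear functionals [17]. Proposition 4 attains it with bases and bounded estimators.

**Theorem 4.** *Let $0<\varepsilon\le1/10$. There is a fixed family of $\mathcal O(\min\{d,\varepsilon^{-2}\})$ bases that predicts any $M$ observables in $\mathbb B$ to accuracy $\varepsilon$, with failure probability $\beta<1/2$, from $\mathcal O(\varepsilon^{-2}\log(M/\beta))$ copies of any state.*

*Conversely, suppose $m$ fixed bases allow fidelity estimation to accuracy $\varepsilon$ on every state, with success probability $2/3$, for a set of pure targets of Haar measure greater than $1/2$. Then*

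$$
m\ge\min\{(d+1)/4,\ 1/(49\varepsilon^2)\}.
$$

*This holds for any number of copies, any adaptive choice among the bases, and any post-processing.*

The family depends only on $d$ and $\varepsilon$. In particular, the observables may be chosen with full knowledge of the bases.

*Summary and outlook*—The quadratic setting complexity of Refs. [2,3] is the cost of requiring estimators linear in the observable. Without that requirement the complexity is linear, and a small relative surplus $\delta$ of bases gives a squared shadow norm asymptotic to $1/\delta$.

Three questions are not settled here. We have no explicit family with $\mathcal O(d)$ bases. Our post-processing is polynomial in $d$, and it would be useful to make it polynomial in $n$ for structured observables. Finally, outside prime-power dimensions, the window $m-d=\mathcal O(d-q)$ lacks a matching upper bound.

## End Matter

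*Appendix A: Construction of the explicit protocol*—We use Theorem 2.16 of Ref. [16] with error $1/5$. For large $n$, it provides $t\le n^{\mathcal O(\log n)}$ explicit $n$-qubit unitaries $W_l$, each with a circuit of size $\mathcal O(n\operatorname{polylog}n)$. It also provides a splitting of the qubits into registers $A$ and $B$, where $B$ has $\mathcal O(\log\log n)$ qubits. For every pure state $\psi$, the computational-basis distributions $p_l$ of register $A$ in $W_l|\psi\rangle$ satisfy

$$
\frac1t\sum_{l=1}^t\frac12\sum_a\Big|p_l(a)-\frac1{d_A}\Big|\le\frac15. \tag{4}
$$

Let $\{|e_{j,b}\rangle\}_b$, for $j=0,\dots,d_B$, be a complete set of stabilizer MUBs on $B$. The *reference bases* are

$$
\mathcal A_{l,j}=\{W_l^\dagger(|a\rangle\otimes|e_{j,b}\rangle)\}_{a,b}.
$$

The protocol chooses a reference basis uniformly and labels its vectors $|x\rangle$, with $x\in\mathbb F_2^n$. With probability $1/2$ it measures in this basis. Otherwise it chooses $s\in\mathbb F_2^n\setminus\{0\}$ and $\omega\in\{1,\mathrm i\}$ uniformly, and measures in the basis

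$$
\big\{(|x\rangle\pm\omega|x\oplus s\rangle)/\sqrt2\big\},
$$

where $x$ runs over one representative of each pair $\{x,x\oplus s\}$.

There are $t(d_B+1)(2d-1)=d\,n^{\mathcal O(\log n)}$ bases in total. Each circuit consists of $W_l$, a Clifford unitary on $B$, and a pair layer with at most $n-1$ CNOT gates and one single-qubit gate [3].

# Supplemental Material

## S1. Auxiliary results on optimized shadow norms

For an IC-POVM, let $v_\rho(O)$ be the least second moment at $\rho$ of an unbiased estimator of $O$. For $\rho>0$ and Hermitian $X$, define the Fisher information

$$
F_\rho(X)=\sum_i\frac{[\operatorname{tr}(E_iX)]^2}{\operatorname{tr}(E_i\rho)}.
$$

The following three lemmas are standard; for the first, compare Refs. [4,7,8].

**Lemma S1.** *We have $\|O\|_{\mathcal E,*}^2=\sup_{\rho>0}v_\rho(O)$. For $\rho>0$, we have $v_\rho(O)=\max_{X\ne0}[\operatorname{tr}(OX)]^2/F_\rho(X)$, with the maximum over Hermitian $X$.*

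**Lemma S2.** *Suppose $\mathcal K\subseteq\mathcal L_0$ is closed and convex, and every point of $\mathbb B$ is within distance $\tau<1$ of $\mathcal K$. Then $(1-\tau)\mathbb B\subseteq\mathcal K$.*

**Lemma S3.** *Let $0<\tau<1$. The following sets have $\tau$-nets in the 2-norm of at most the stated sizes:*

- *the unit ball of an $s$-dimensional real subspace, $(3/\tau)^s$;*
- *the set $\mathcal R_r$ of Hermitian $X$ with rank at most $r$ and $\|X\|_2\le1$, $(C/\tau)^{Crd}$;*
- *the set of all states, $e^{C_\tau d}$.*

*Proof of Lemma S1.* The second moment is convex in $f$ and linear in $\rho$, and the set of states is compact. Sion's minimax theorem therefore exchanges the two optimizations in Eq. (1). Full-rank states suffice because $v_{(1-t)\rho+t\mathbb 1/d}\ge(1-t)v_\rho$.

For unbiased $f$, Cauchy–Schwarz gives $[\operatorname{tr}(OX)]^2\le F_\rho(X)\sum_i\operatorname{tr}(\rho E_i)f_i^2$. Since $F_\rho$ is positive definite, some $X$ makes $f_i=\operatorname{tr}(E_iX)/\operatorname{tr}(E_i\rho)$ unbiased for $O$. This pair gives equality. ∎

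*Proof of Lemma S2.* The support function of $\mathcal K$ is at least $1-\tau$ at every unit vector. ∎

*Proof of Lemma S3.* The first claim is the volume bound, which holds for any norm. For the second, assume $r\le d$ and write $X=WDW^\dagger$, with $W$ a $d\times r$ isometry and $D$ diagonal. Apply the volume bound to $W$ in operator norm and to $D$ in 2-norm. For the third, every state is within $r^{-1/2}$ of its rank-$r$ truncation. Moving the centers of a covering into the covered set at most doubles the radius. ∎

## S2. Haar-random bases and clipped estimators

Haar measure on $\mathrm U(d)$ satisfies a logarithmic Sobolev inequality with constant $6/d$ for the Hilbert–Schmidt metric [18, Theorem 15]. We use two consequences. If $\Delta$ is $\ell$-Lipschitz on $\mathrm U(d)^k$ for the metric $(\sum_j\|U_j-U_j'\|_2^2)^{1/2}$, then for either sign

$$
\Pr\{\pm(\Delta-\mathbb E\Delta)\ge\tau\}\le e^{-d\tau^2/(12\ell^2)}. \tag{S1}
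$$

Also, every Lipschitz function $z$ on $\mathrm U(d)$ satisfies the Poincaré inequality $\operatorname{Var}z\le(C/d)\,\mathbb E|\nabla z|^2$, where $|\nabla z|$ is the local Lipschitz constant.

For a Haar-random pure state $\phi$, the moment $\mathbb E\phi^{\otimes t}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+t-1)$. Thus, for $O,X\in\mathcal L_0$,

$$
\begin{aligned}
\mathbb E\operatorname{tr}(O\phi)\operatorname{tr}(X\phi)&=\frac{\operatorname{tr}(OX)}{d(d+1)},\\
\mathbb E[\operatorname{tr}(O\phi)\operatorname{tr}(X\phi)]^2&\le\frac{\|O\|_2^2\|X\|_2^2+2[\operatorname{tr}(OX)]^2+6\operatorname{tr}(O^2X^2)}{d(d+1)(d+2)(d+3)},
\end{aligned}\tag{S2}
$$

where we used $\operatorname{tr}(OXOX)\le\operatorname{tr}(O^2X^2)$. The same formula gives $\|\operatorname{tr}(A\phi)\|_{L^6}\le C(\|A\|_2+|\operatorname{tr}A|)/d$ for Hermitian $A$.

Fix $0<\eta\le1/10$ and put $T=1/\eta$. For $O\in\mathbb B$, let $g(\phi)=(d+1)\operatorname{tr}(O\phi)$, and let $h$ be $g$ clipped to $[-T,T]$. For a Haar-random unitary $U$ with column projectors $\phi_1,\dots,\phi_d$, define

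$$
Y_O(U)=\sum_{a=1}^dh(\phi_a)\,(\phi_a-\mathbb 1/d).
$$

This operator is traceless, diagonal in the basis $U$, and of norm at most $2T$.

**Lemma S4.** *Every square-integrable real function $u$ on pure states satisfies $\operatorname{Var}\sum_au(\phi_a)\le(d+2)\operatorname{Var}u(\phi)$.*

**Lemma S5.** *Let $O,X\in\mathbb B$ and $z=\operatorname{tr}[X(Y_O-\mathbb EY_O)]$. Then*

$$
\|\mathbb EY_O-O\|_2\le\eta,\qquad\|\mathbb EY_O^2\|\le(\sqrt3+\eta)^2, \tag{S3}
$$

$$
\mathbb Ez^2\le\frac{1+2[\operatorname{tr}(OX)]^2+6\operatorname{tr}(O^2X^2)}d\le\frac9d,\qquad\mathbb Ez^4\le\frac C{d^2}. \tag{S4}
$$

*The constant $C$ does not depend on $\eta$.*

*Proof of Lemma S4.* We use the classical diagonalization of the Radon transform $(\mathcal Tu)(\phi_1)=\mathbb E[u(\phi_2)\mid\phi_1]$, which is a self-adjoint contraction on $L^2$. Let $\mathcal P_l$ be the span of the functions $\phi\mapsto[\operatorname{tr}(\psi\phi)]^j$, with $\psi$ pure and $j\le l$. These are the polynomials of degree at most $l$ in $\phi$, and their union is dense.

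Given $\phi_1$, the state $\phi_2$ is uniform in the orthogonal complement. Hence $\mathcal T$ maps $[\operatorname{tr}(\psi\phi)]^l$ to $[1-\operatorname{tr}(\psi\phi)]^l/\binom{d+l-2}{l}$. So $\mathcal T$ preserves each $\mathcal P_l$, and by self-adjointness it acts on $\mathcal P_l\ominus\mathcal P_{l-1}$ as the scalar $(-1)^l/\binom{d+l-2}{l}$. For $l\ge1$ this scalar is at most $2/[d(d-1)]$. Therefore

$$
\operatorname{Cov}(u(\phi_1),u(\phi_2))\le\frac{2\operatorname{Var}u}{d(d-1)}.
$$

Summing $d$ variances and $d(d-1)$ covariances proves the claim. ∎

*Proof of Lemma S5.* Equation (S2) gives $\mathbb Eg^4\le9$. Since $|g-h|\le g^2/(4T)$, we have $\|g-h\|_{L^2}\le\eta$. For every $X\in\mathbb B$,

$$
|\operatorname{tr}[X(O-\mathbb EY_O)]|=d\,|\mathbb E(g-h)\operatorname{tr}(X\phi)|\le\eta,
$$

which is the first bound in Eq. (S3).

Because $\sum_ag(\phi_a)=0$, the eigenvalues of $Y_O$ are $h(\phi_a)-\bar h$, where $\bar h=d^{-1}\sum_a(h-g)(\phi_a)$. Thus $\|\bar h\|_{L^2}\le\eta$. For every state $\rho$,

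$$
\mathbb E\sum_a\operatorname{tr}(\rho\phi_a)h(\phi_a)^2\le d\,\mathbb E\operatorname{tr}(\rho\phi)g^2=\frac{d+1}{d+2}\big[\|O\|_2^2+2\operatorname{tr}(\rho O^2)\big]\le3.
$$

Minkowski's inequality gives the second bound in Eq. (S3).

For the variance, apply Lemma S4 to $u(\phi)=h(\phi)\operatorname{tr}(X\phi)$. Then use $|h|\le|g|$, Eq. (S2), and $(d+1)/[d(d+3)]\le1/d$.

Finally, clipping is 1-Lipschitz. Differentiating in each column of $U$ and using $|h|\le|g|$ gives

$$
|\nabla z|^2\le8(d+1)^2\sum_a\Big\{[\operatorname{tr}(O\phi_a)]^2\operatorname{tr}(X^2\phi_a)+[\operatorname{tr}(X\phi_a)]^2\operatorname{tr}(O^2\phi_a)\Big\}.
$$

By Hölder's inequality and the $L^6$ bound, each summand has $L^2$ norm at most $C/d^3$. Hence $\mathbb E|\nabla z|^4\le C$. The Poincaré inequality for $z^2$ now yields

$$
\mathbb Ez^4\le\frac{81}{d^2}+\frac Cd\,\mathbb E\big(z^2|\nabla z|^2\big)\le\frac{81}{d^2}+\frac Cd\sqrt{\mathbb Ez^4},
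$$

so $\mathbb Ez^4\le C/d^2$. ∎

## S3. Proofs of results on worst-case shadow estimation

### A. Proof of Proposition 1

Put $N=d^2-1$, and define the injective map $\Lambda:\mathcal L_0\to\mathbb R^K$ by $(\Lambda X)_i=\operatorname{tr}(E_iX)/\sqrt{w_i}$. Let $P$ be the orthogonal projector onto its range. Set $Z_i=(\Lambda^{\mathsf T}\Lambda)^{-1}\Lambda^{\mathsf T}e_i$, so that $\Lambda Z_i=Pe_i$. Since $\operatorname{Tr}(\Lambda^{\mathsf T}\Lambda)=d(d-1)$, Cauchy–Schwarz gives

$$
\sum_i\|Z_i\|_2^2=\operatorname{Tr}\big[(\Lambda^{\mathsf T}\Lambda)^{-1}\big]\ge\frac{N^2}{d(d-1)}=\frac{d+1}dN. \tag{S5}
$$

For $0<t<1$, let $\rho_i=(1-t)\mathbb 1/d+t\phi_i$. Then $\operatorname{tr}(E_j\rho_i)\ge(1-t)w_j$ for all $j$, and $\operatorname{tr}(E_i\rho_i)=(1-t+td)w_i$. Using $\sum_jP_{ji}^2=P_{ii}$, we obtain

$$
F_{\rho_i}(Z_i)\le\frac{P_{ii}-P_{ii}^2}{1-t}+\frac{P_{ii}^2}{1-t+td}.
$$

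We have $\sum_iP_{ii}=N$ and $\sum_iP_{ii}^2\ge N^2/K=\kappa N$. The total coefficient of $P_{ii}^2$ above is negative, so

$$
\sum_iF_{\rho_i}(Z_i)\le N\Big(\frac{1-\kappa}{1-t}+\frac\kappa{td}\Big). \tag{S6}
$$

Lemma S1 with $O=X=Z_i$ gives $\|Z_i\|_2^2\le V(\mathcal E)F_{\rho_i}(Z_i)$. The minimum over $t$ of the bracket in Eq. (S6) is $(\sqrt{1-\kappa}+\sqrt{\kappa/d})^2$. Summing over $i$ and using Eq. (S5) proves Eq. (2).

For at most $m$ bases, we may repeat a basis so that $K=md$. Then $1-\kappa\le(1+1/d)(m-d)/m$ and $\kappa/d\le1/m$, which gives Eq. (3). ∎

### B. Proof of Theorem 1

Let $U_1,\dots,U_k$ be independent Haar-random unitaries. Call $\mathbf D=(D_1,\dots,D_k)$ *admissible* if each $D_j$ is real, diagonal, and traceless, with $\|D_j\|\le2T$. Define

$$
Y(\mathbf D)=\frac1k\sum_jU_jD_jU_j^\dagger,\qquad Q(\mathbf D)=\frac1k\sum_jU_jD_j^2U_j^\dagger.
$$

For the uniform mixture of the $k$ bases, the entries of $\mathbf D$ form an unbiased estimator of $Y(\mathbf D)$. Its worst-case second moment is $\|Q(\mathbf D)\|\le4T^2$. For fixed $\mathbf D$, the maps $Y$ and $Q$ are Lipschitz in $(U_j)$ in the 2-norm, with constants $4T/\sqrt k$ and $8T^2/\sqrt k$.

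Take $k=Ld$ and $b=(\sqrt3+\eta)^2$. For $O\in\mathbb B$, put

$$
\Delta_O=\min_{\mathbf D\ \mathrm{admissible}}\big\{\|O-Y(\mathbf D)\|_2+(\|Q(\mathbf D)\|-b)_+\big\}.
$$

As a minimum of $12T^2/\sqrt k$-Lipschitz functions, $\Delta_O$ has the same Lipschitz bound. To estimate its mean, choose $U_jD_jU_j^\dagger=Y_O(U_j)$. We have $\|Y_O\|_2\le2T\sqrt d$ and $\|Y_O^2\|_2\le4T^2\sqrt d$. Independence and Eq. (S3) therefore give

$$
\mathbb E\Delta_O\le\eta+(2T+4T^2)/\sqrt L\le2\eta
$$

for large $L$. By Eq. (S1), $\Pr\{\Delta_O>3\eta\}\le e^{-c_\eta Ld^2}$.

An $\eta$-net of $\mathbb B$ has at most $(3/\eta)^{d^2}$ points. For large $L$, with positive probability, $\Delta_O\le3\eta$ on the whole net. Every point of $\mathbb B$ is then within $4\eta$ of

$$
\mathcal K=\{Y(\mathbf D):\mathbf D\text{ admissible},\ \|Q(\mathbf D)\|\le b+3\eta\}.
$$

This set is compact. It is convex because $\|Q(\mathbf D)\|=\max_\rho\operatorname{tr}[\rho Q(\mathbf D)]$ is convex in $\mathbf D$. Lemma S2 gives $(1-4\eta)\mathbb B\subseteq\mathcal K$.

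Every $O\in\mathbb B$ thus has an unbiased estimator bounded by $2T/(1-4\eta)$, with second moment at most $(b+3\eta)/(1-4\eta)^2$ on all states. This is at most $3+\gamma$ for small $\eta$. The matching lower bound on the number of bases follows from informational completeness. ∎

### C. Proof of Proposition 2

Fix $\eta\le1/10$, and take $L$ sufficiently large in terms of $\eta$. Put $\lambda=\sqrt{d/k}$. The hypotheses imply

$$
\lambda^2\ge L,\qquad k\ge L,\qquad d^2-q^2\le2kd/L.
$$

Also $q\ge d/2$, since powers of two are prime powers. Let $\mathcal Y$ be the random compact convex set of all $Y(\mathbf D)$ with $\mathbf D$ admissible.

*Step 1: the MUB estimator.* Let $\Pi$ project onto $\mathbb C^q$, and let $\mathcal S\subseteq\mathcal L_0$ consist of the operators supported there. For the $q(q+1)$ MUB projectors $\phi_i$, put $G_i=\phi_i-\Pi/q$. Within one basis $\operatorname{tr}(G_iG_j)=\delta_{ij}-1/q$, and operators from different bases are orthogonal. Thus $\{G_i\}$ is a Parseval frame of $\mathcal S$.

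For $A\in\mathcal L_0$ and a state $\rho$, write $a_i=\operatorname{tr}(AG_i)$ and define

$$
p_i(\rho)=\frac1q+\operatorname{tr}(\rho G_i),\qquad\nu_\rho(A)^2=(q+1)\sum_ip_i(\rho)a_i^2.
$$

Here $p_i(\rho)\ge\operatorname{tr}(\rho\phi_i)\ge0$ and $\sum_ip_i(\rho)=q+1$. In particular, $\nu_\rho$ is a seminorm.

If $A\in\mathcal S$, then $A=\sum_ia_i\phi_i$. Assign the value $(q+1)a_i$ to outcome $\phi_i$ and zero to the completing vectors. For the uniform mixture of MUBs, this estimator is unbiased for $A$ and has second moment at most $\nu_\rho(A)^2$.

With $|a|_4$ the $\ell_4$ norm of $(a_i)$, set

$$
\mu_\sigma(A)^2=\nu_\sigma(A)^2+\eta(q+1)|a|_4^2.
$$

Both $\nu_\rho(A)$ and $\mu_\sigma(A)$ depend only on the component of $A$ in $\mathcal S$. Cauchy–Schwarz and the Parseval property give

$$
\nu_\rho(A)^2\le2\|A\|_2^2+(q+1)|a|_4^2,\qquad\nu_\rho\le\mu_\sigma\ \text{ if }\ \|\rho-\sigma\|_2\le\eta. \tag{S7}
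$$

*Step 2: a small net.* Write $O\in\mathbb B$ as $O_\perp+\sum_io_iG_i$, where $O_\perp\perp\mathcal S$ and $o_i=\operatorname{tr}(OG_i)$. Put $s=\lceil k^2/\eta^4\rceil$, which is at most $q(q+1)$ for large $L$. Let $I$ index the $s$ largest values $|o_i|$, and split

$$
O=O'+O'',\qquad O'=O_\perp+\sum_{i\in I}o_iG_i,\qquad O''=\sum_{i\notin I}o_iG_i.
$$

Both parts lie in $\mathbb B$, because synthesis by a Parseval frame is a contraction. Outside $I$ we have $|o_i|\le s^{-1/2}\le\eta^2/k$. The inner products in Step 1 then give $|\operatorname{tr}(O''G_j)|\le2\eta^2/k$ for all $j$. By Eq. (S7) and $|a|_4^2\le|a|_\infty|a|_2$, every state $\rho$ satisfies

$$
\nu_\rho(O'')^2\le2+2(q+1)\eta^2/k\le4\eta^2\lambda^2. \tag{S8}
$$

The operator $O'$ lies in one of $\binom{q(q+1)}s$ subspaces, each of dimension at most $s+d^2-q^2$. Let $\mathcal N$ be the union of $\eta$-nets of their unit balls, and let $\mathcal N'$ be an $\eta$-net of the states. By Lemma S3,

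$$
\log(|\mathcal N||\mathcal N'|)\le C_\eta\big[k^2\log(d/k)+d^2-q^2+d\big]\le C_\eta\frac{\log L}L\,kd. \tag{S9}
$$

*Step 3: one observable and one state.* Fix $O\in\mathcal N$ and $\sigma\in\mathcal N'$. Put

$$
\bar Y=\frac1k\sum_jY_O(U_j)\in\mathcal Y,\qquad R=\mathbb EY_O-\bar Y,\qquad r_i=\operatorname{tr}(RG_i).
$$

Independence and Eq. (S4) give

$$
\mathbb Er_i^2\le\frac{1+b_i}{kd},\qquad\mathbb Er_i^4\le\frac C{(kd)^2},\qquad b_i:=2[\operatorname{tr}(OG_i)]^2+6\operatorname{tr}(O^2G_i^2).
$$

We have $0\le b_i\le8$. Since $\sum_iG_i^2=(q-1/q)\Pi$, we also have $\sum_ib_i\le7q$. Consequently

$$
\sum_ip_i(\sigma)b_i\le\frac1q\sum_ib_i+\Big(\sum_ib_i^2\Big)^{1/2}\le7+\sqrt{56q}.
$$

Moreover, $\mathbb E|r|_4^2\le(\sum_i\mathbb Er_i^4)^{1/2}\le C/k$. Since $d\ge L^2$ is large, it follows that

$$
\mathbb E\mu_\sigma(R)^2\le\frac{(q+1)(q+8+\sqrt{56q})}{kd}+\frac{C\eta(q+1)}k\le(1+C_1\eta)\lambda^2
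$$

with $C_1$ universal. Define the deterministic set

$$
\mathcal C_\sigma=\{A\in\mathcal S:\mu_\sigma(A)^2\le(1+\eta)(1+C_1\eta)\lambda^2\}.
$$

Split $R=R_{\mathcal S}+R_\perp$ orthogonally. By Markov's inequality, $R_{\mathcal S}\in\mathcal C_\sigma$ with probability at least $\eta/2$. Applying Eq. (S4) to an orthonormal basis of $\mathcal S^\perp\subseteq\mathcal L_0$ gives

$$
\mathbb E\|R_\perp\|_2^2\le9(d^2-q^2)/(kd)\le18/L.
$$

Thus $\|R_\perp\|_2>\eta$ has probability at most $\eta/4$ for large $L$.

Let $\Delta=\operatorname{dist}(O,\mathcal Y+\mathcal C_\sigma)$. The identity

$$
O-\bar Y-R_{\mathcal S}=(O-\mathbb EY_O)+R_\perp
$$

and Eq. (S3) show that $\Pr\{\Delta\le2\eta\}\ge\eta/4$.

The function $\Delta$ is $4T/\sqrt k$-Lipschitz, since it is a minimum of such functions over $\mathbf D$ and $A\in\mathcal C_\sigma$. By Eq. (S1), a deviation from the mean by $\eta$ in either direction has probability at most $e^{-\eta^4kd/192}$. For large $L$ this is below $\eta/4$, so the lower tail forces $\mathbb E\Delta\le3\eta$. The upper tail then gives

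$$
\Pr\{\Delta>4\eta\}\le e^{-\eta^4kd/192}. \tag{S10}
$$

*Step 4: all observables and states.* By Eqs. (S9) and (S10), for large $L$, with probability at least $1-e^{-\eta^4kd/384}$, we have $\Delta\le4\eta$ for every pair in $\mathcal N\times\mathcal N'$. Fix bases with this property.

Let $\rho$ be any state, and choose $\sigma\in\mathcal N'$ within $\eta$ of it. Given $O\in\mathbb B$, split it as in Step 2 and approximate $O'$ by a point of $\mathcal N$. Equations (S7) and (S8) show that $O$ is within $5\eta$ of

$$
\mathcal K_\rho=\mathcal Y+\{A\in\mathcal S:\nu_\rho(A)\le(1+C_2\eta)\lambda\},
$$

where $C_2$ is universal. This set is closed and convex. By Lemma S2, every $O\in\mathbb B$ has an exact decomposition

$$
(1-5\eta)O=Y+A,\qquad Y\in\mathcal Y,\quad A\in\mathcal S,\quad\nu_\rho(A)\le(1+C_2\eta)\lambda.
$$

In $\mathcal E_{k,\eta}$, use the estimator of $Y$ divided by $\eta$ on the added bases, and the estimator of $A$ divided by $1-\eta$ on the MUBs. This shows that $\mathcal E_{k,\eta}$ is IC and that

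$$
v_\rho(O)\le\frac1{(1-5\eta)^2}\left[\frac{(1+C_2\eta)^2\lambda^2}{1-\eta}+\frac{4T^2}\eta\right]\le(1+C\eta)\lambda^2,
$$

provided $L\ge\eta^{-4}$. The bound holds for every $\rho$, so Lemma S1 supplies a single estimator for $O$ that satisfies it on all states. Choosing $\eta\le\gamma/C$ completes the proof. ∎

### D. Proof of Theorem 2

The lower bounds follow from Eq. (3). Put $\ell=m-d-1$. For (ii), apply Proposition 2 with $k=\ell$ and arbitrarily small $\gamma$, noting that $q+1+\ell\le m$.

For (i), fix $L\ge1$ from Proposition 2 with $\gamma=1$. Since $d-q=o(d)$, there is $d_0$ such that $L(d-q+1)\le\lfloor d/L\rfloor$ for all $d\ge d_0$. Take $C\ge\max\{2L,d_0^2\}$.

If $d\ge d_0$ and $\ell\ge L(d-q+1)$, use $k=\min\{\ell,\lfloor d/L\rfloor\}$. This gives $V(d,m)\le2d/k\le4Lm/(m-d)$. Otherwise there are two cases.

- If $d=q$, then $\ell<L$ or $d<d_0$. The MUB estimator of Step 1 gives $V(d,m)\le d+1$, which is $\mathcal O(m/(m-d))$ in either situation.
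- If $d>q$, then $\ell\ge2L(d-q)\ge L(d-q+1)$, so $d<d_0$. Hence $m\ge C\ge d^2$. An IC protocol with $d^2$ bases exists, obtained by completing each member of a spanning set of pure states to a basis. Thus $V(d,m)\le\max_{d'<d_0}V(d',d'^2)<\infty$.

Enlarging $C$ proves (i). ∎

## S4. Proof of Theorem 3

The number of bases and the circuit size were bounded in the End Matter. By Lemma S1, it remains to show that $F_\rho(X)\ge\|X\|_2^2/1000$ for every $\rho>0$ and Hermitian $X$. This inequality also implies completeness.

Fix a reference basis, and take matrix elements in it. For the two outcomes $\phi_\pm$ associated with a pair $\{x,y\}$, Cauchy–Schwarz gives

$$
\sum_\pm\frac{[\operatorname{tr}(X\phi_\pm)]^2}{\operatorname{tr}(\rho\phi_\pm)}\ge\frac{[\operatorname{tr}X(\phi_+-\phi_-)]^2}{\rho_{xx}+\rho_{yy}}=\frac{4[\operatorname{Re}(\omega X_{xy})]^2}{\rho_{xx}+\rho_{yy}}.
$$

Each pair basis has conditional probability $1/[4(d-1)]$. The Fisher information conditional on the reference basis is therefore at least

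$$
\frac12\sum_x\frac{X_{xx}^2}{\rho_{xx}}+\frac1{d-1}\sum_{x<y}\frac{|X_{xy}|^2}{\rho_{xx}+\rho_{yy}}.
$$

Call $x$ *heavy* if $\rho_{xx}>50/d$. At most $d/50$ indices are heavy. Let $\Pi_{l,j}$ project onto the heavy vectors of $\mathcal A_{l,j}$. Dropping the terms with a heavy index bounds the last display below by

$$
\frac1{200}\|(\mathbb 1-\Pi_{l,j})X(\mathbb 1-\Pi_{l,j})\|_2^2\ge\frac{\|X\|_2^2-2\operatorname{tr}(\Pi_{l,j}X^2)}{200}. \tag{S11}
$$

We claim that $\|\mathbb E_{l,j}\Pi_{l,j}\|\le2/5$. For a unit vector $|\psi\rangle$, write $W_l|\psi\rangle=\sum_a\sqrt{p_l(a)}\,|a\rangle|\psi_{l,a}\rangle$ with unit vectors $|\psi_{l,a}\rangle$. Let $\chi_{l,j}(a,b)$ be the indicator of the heavy indices. Then

$$
\langle\psi|\mathbb E_{l,j}\Pi_{l,j}|\psi\rangle=\mathbb E_l\sum_ap_l(a)\Big[\mathbb E_j\sum_b\chi_{l,j}(a,b)\,|\langle e_{j,b}|\psi_{l,a}\rangle|^2\Big].
$$

The bracket lies in $[0,1]$. By Eq. (4), replacing $p_l$ with the uniform distribution changes the expression by at most $1/5$. After this replacement it equals

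$$
\mathbb E_{l,a,j,b}\big[\chi_{l,j}(a,b)\,d_B|\langle e_{j,b}|\psi_{l,a}\rangle|^2\big]\le\sqrt{\frac1{50}}\sqrt{\frac{2d_B}{d_B+1}}\le\frac15.
$$

Here we used Cauchy–Schwarz and the 2-design property of a complete set of MUBs. This proves the claim. Averaging Eq. (S11) over the reference bases gives $F_\rho(X)\ge\|X\|_2^2/1000$. ∎

## S5. Proofs of results on fidelity estimation and finite accuracy

### A. Proof of Proposition 3

The hypothesis implies $d\ge3$. Let $P$ project $\mathcal L_0$ onto the span of the traceless parts of the basis projectors. Its rank is at most $m(d-1)$. Put $\alpha=(d-1)/d$, so that $\|\psi_0\|_2^2=\alpha$ and $\|\psi_0\|_1=2\alpha$.

Equation (S2) gives $\mathbb E\|P\psi_0\|_2^2\le m\alpha/(d+1)$. Hence, with probability at least $1/2$,

$$
\|P\psi_0\|_2^2\le2m\alpha/(d+1)\le\alpha/2.
$$

For such $\psi$, the traceless operator $X=\psi_0-P\psi_0$ is orthogonal to every basis projector. It satisfies $\operatorname{tr}(X\psi)\ge\alpha/2$ and

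$$
\|X\|_1\le2\alpha+\sqrt d\,\|P\psi_0\|_2\le2\alpha+\alpha\sqrt{\frac{2md^2}{d^2-1}}\le\frac72\alpha\sqrt m.
$$

Let $\rho$ and $\sigma$ be the normalized positive and negative parts of $X$. Then $\rho-\sigma=2X/\|X\|_1$, and both assertions follow. ∎

### B. Proof of Proposition 4

We follow the $\ell_1$ restricted-isometry method of low-rank recovery [20,21], and then pass to the dual statement. Take the uniform mixture of $m$ Haar-random bases. On Hermitian operators, define the seminorm $\Gamma(X)=\sum_i|\operatorname{tr}(E_iX_0)|$.

As in Ref. [19], Eq. (S2) and the inequalities $(\mathbb E\xi^2)^{3/2}/(\mathbb E\xi^4)^{1/2}\le\mathbb E|\xi|\le(\mathbb E\xi^2)^{1/2}$ give

$$
\|X_0\|_2/3\le\mathbb E\Gamma(X)\le\|X_0\|_2.
$$

For $\|X\|_2\le1$, the function $\Gamma(X)$ is $2/\sqrt m$-Lipschitz in the bases. Indeed, $\|U^\dagger X_0U-U'^\dagger X_0U'\|_1\le2\|U-U'\|_2$, and taking the diagonal contracts the trace norm.

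Put $\tau=1/36$ and $r=\lfloor cm\rfloor$, with $c$ small. If $r=0$, then $m<1/c$ and the estimator $f=0$ suffices. Otherwise, Lemma S3 and Eq. (S1) give bases for which $|\Gamma-\mathbb E\Gamma|\le\tau$ on a $\tau$-net of $\mathcal R_r$.

The difference between a point of $\mathcal R_r$ and its net point is a sum of two elements of $\tau\mathcal R_r$. Thus $\Gamma_{\max}:=\max_{\mathcal R_r}\Gamma$ obeys $\Gamma_{\max}\le1+\tau+2\tau\Gamma_{\max}$, so $\Gamma_{\max}\le2$. The same approximation gives $\Gamma(X)\ge\|X_0\|_2/3-6\tau$ on $\mathcal R_r$. By homogeneity, every Hermitian $X$ of rank at most $r$ satisfies

$$
\Gamma(X)\le2\|X\|_2,\qquad\|X_0\|_2\le3\Gamma(X)+\|X\|_2/2. \tag{S12}
$$

Now let $X\in\mathcal L_0$ be arbitrary. Split its spectrum into blocks $X^{(1)},X^{(2)},\dots$ of $r$ eigenvalues each, in order of decreasing modulus, with the last block possibly shorter. Then $\sum_{j\ge2}\|X^{(j)}\|_2\le u:=\|X\|_1/\sqrt r$. Equation (S12) gives

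$$
\|X\|_2\le\|X^{(1)}_0\|_2+u\le3[\Gamma(X)+2u]+\|X\|_2/2+u.
$$

Therefore

$$
\|X\|_2\le6\Gamma(X)+14\|X\|_1/\sqrt r.
$$

On $\mathcal L_0$, the right side is the support function of the compact convex set

$$
\Big\{\Big(\sum_if_iE_i\Big)_0+R_0:\ |f_i|\le6,\ R=R^\dagger,\ \|R\|\le14/\sqrt r\Big\}.
$$

This set therefore contains $\mathbb B$. Given such a representation of $O$, replace $f_i$ by $f_i-\sum_jw_jf_j$. The new estimator is bounded by 12, and its bias operator has norm $\|R_0\|\le28/\sqrt r\le C/\sqrt m$. ∎

### C. Proof of Theorem 4

If $\varepsilon^{-2}\le d$, apply Proposition 4 with $m=\lceil4C^2/\varepsilon^2\rceil$. Otherwise apply Theorem 1 with $\gamma=1$. In both cases, every $O\in\mathbb B$ has an estimator bounded by a universal constant, with bias at most $\varepsilon/2$ on every state. Hoeffding's inequality and a union bound over the $M$ observables give the stated number of copies.

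Conversely, suppose $m<\min\{(d+1)/4,\,1/(49\varepsilon^2)\}$. By Proposition 3, some target in the given set has two states whose fidelities differ by more than $2\varepsilon$, although their distributions agree in every available basis. Any adaptive experiment that measures each copy in one of these bases has the same transcript distribution for both states. The two success events are disjoint, so they cannot both have probability at least $2/3$. ∎
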